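# Sample covariance ensembles, quantized edge masses and the attainable corrections to the Marčenko–Pastur law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean spectral density of the $\beta$-Wishart ensemble has a $1/M$ correction proportional to $2/\beta-1$. We determine for which $\beta$ this correction, understood in the sense of truncated moments, can be produced by the covariance matrix of $M$ i.i.d. vectors in $\mathbb C^N$. The ratio $q=N/M\le1$ is fixed and the law of the vectors is arbitrary. For $q<1$, the attainable values are exactly $\beta=2/m$, $m=1,2,\dots$, and only $\beta=1,2$ remain for isotropic vectors. For $q=1$, they fill the interval $(0,2]$. For every other $\beta$, the mean spectral distribution stays at Kolmogorov distance at least $\varepsilon(\beta,q)/M$ from that of the $\beta$-Wishart ensemble for large $M$, uniformly in the law of the vectors. The obstruction for $q<1$ is general: whenever the correction to the mean eigenvalue counting measure is a finite signed measure of total mass zero on the limiting support, its mass at the lower edge is a multiple of $1/4$.

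## 1 Introduction

The real and complex Wishart ensembles, with Dyson index $\beta=1$ and $2$, have two structural properties:

1. Their law is invariant under orthogonal or unitary conjugation.
2. They are sample covariance matrices, that is,
$$W=\sum_{i=1}^M x_ix_i^\dagger\tag{1.1}$$
with independent, identically distributed (i.i.d.) vectors $x_i\in\mathbb C^N$.

The bidiagonal model of Dumitriu and Edelman [2] reaches every $\beta>0$ by giving up both properties. Allez, Bouchaud, Majumdar and Vivo [1] recovered the first one for $\beta\in[0,2]$, with a matrix diffusion that switches at random between free and commuting increments. They also computed the $1/M$ correction to the Marčenko–Pastur law for all $\beta>0$ (see also [3], and [4] for the Gaussian ensembles). In terms of eigenvalue counts, this correction puts a mass $\frac14(2/\beta-1)$ at each edge of the spectrum.

We ask whether the second property can be recovered too. There is a great deal of freedom, since the coordinates of a sample may depend on each other in any way and their law may change with $N$. Nevertheless, the $1/M$ correction alone already restricts $\beta$ severely.

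We obtain three results, all for a fixed ratio $q=N/M\in(0,1]$. The word *correction* is defined in section 2.1. First, we derive a formula for the correction that applies, after a harmless truncation, to every ensemble (1.1) that has one (Theorem 1). Second, we deduce that for $q<1$ its mass at the lower edge belongs to $\{0,\frac14,\frac12,\dots\}$ (Theorem 2). Third, we construct examples that match these restrictions. The set of $\beta$ for which i.i.d. samples can produce the $\beta$-Wishart correction is then exactly the following (Theorem 3).

| | samples in $\mathbb C^N$ | samples in $\mathbb R^N$ |
|---|---|---|
| $q<1$, arbitrary law | $\{2/m: m=1,2,\dots\}$ | $\{1/m: m=1,2,\dots\}$ |
| $q<1$, isotropic ($\mathbb EW=I$) | $\{1,2\}$ | $\{1\}$ |
| $q=1$, arbitrary or isotropic | $(0,2]$ | $(0,1]$ |

Outside these sets we get a lower bound of order $1/M$ on the error, uniformly over the laws concerned. For $q<1$, if $\operatorname{tr}W$ must also have the $\beta$-Wishart fluctuations, then $\beta\in\{1,2\}$ with no assumption of isotropy.

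The closest earlier results concern linear eigenvalue statistics. Bai and Silverstein [5] and Najim and Yao [6] computed their mean and fluctuations when the samples are linear images of vectors with independent coordinates. Spiked populations are treated in [7]. For dependent coordinates, Guédon, Lytova, Pajor and Pastur [8] proved a central limit theorem for unconditional vectors with prescribed fourth moments. Yin and Zhou [9] recently obtained the mean and covariance for a class of dependent vectors described by a fourth order kernel. These works start from conditions on the law of a sample. An impossibility result cannot do so, and we extract all the bounds we need from the existence of the correction. Our formula concerns the mean only. It includes the effects of rare long samples and of nearly parallel pairs of samples, and the latter explain the last line of the table.

Several tools are borrowed. The relation between Chebyshev polynomials and non-backtracking walks is classical in this setting [10]. We use it in the form of the multiple scattering expansion of solid state physics [11]. Tensor networks were applied to dependent samples by Fan, Ma, Paquette and Wang [12] in their proof of a local law.

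Section 2 contains the definitions and the a priori bounds. In section 3 we compute the correction, and in section 4 its mass at the lower edge. Section 5 gives the examples, the classification and the lower bound. We conclude in section 6. A tail estimate is left to the appendix.

## 2 Sample covariance ensembles

### 2.1 Corrections to the Marčenko–Pastur law

Throughout, $q=N/M\in(0,1]$ is fixed and $M\to\infty$ along any sequence compatible with this ratio. An *ensemble* is a sequence of matrices (1.1). The law of a sample $x$ depends arbitrarily on $M$, and it need not be centred or have finite moments. Real samples are a special case of complex ones. We write $\lambda_1,\dots,\lambda_N$ for the eigenvalues of $W$, and
$$\rho_0(\lambda)=\frac{\sqrt{(\lambda-\gamma_-)(\gamma_+-\lambda)}}{2\pi q\lambda}\quad\text{on }[\gamma_-,\gamma_+],\qquad\gamma_\pm=(1\pm\sqrt q)^2 .$$

Let $\nu$ be a finite signed measure of total mass zero on $[\gamma_-,\gamma_+]$. We say that the ensemble **has the correction $\nu$** if there is an $L>\gamma_+$ such that, for every polynomial $f$,
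$$\mathbb E\sum_{j=1}^Nf(\lambda_j)\mathbf 1_{\{\lambda_j\le L\}}=N\int f\rho_0\,d\lambda+\int f\,d\nu+o(1).\tag{2.1}$$
This holds in particular if the same expansion, without the indicator, is valid for all smooth compactly supported test functions. To see this, apply it to $\chi$ and $f\chi$, where $0\le\chi\le1$ equals $1$ on $[0,\gamma_+]$ and vanishes beyond $L$.

The term $\rho_1/M$ in [1, section 4] corresponds to the measure $q\rho_1$, which is
$$\nu_\beta=\theta\left[\frac14\delta_{\gamma_-}+\frac14\delta_{\gamma_+}-\frac{d\lambda}{2\pi\sqrt{(\lambda-\gamma_-)(\gamma_+-\lambda)}}\right],\qquad\theta=\frac2\beta-1 .\tag{2.2}$$
The $\beta$-Wishart eigenvalues, normalized to have mean $1$, satisfy (2.1) with $\nu=\nu_\beta$ and $L=8$. Without the indicator, this is proved in [3, section 2]. By [2], they are the eigenvalues of $XX^T/(\beta M)$, where $X$ is bidiagonal with $\chi$-distributed entries of at most $\beta M$ degrees of freedom. The norm of $XX^T$ is at most $4\max X_{ab}^2$, so the indicator has an exponentially small effect.

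It is convenient to use the monic polynomials $\Gamma_n$, $n\ge1$, defined by
$$\Gamma_n(1+q+2\sqrt q\cos\phi)=2q^{n/2}\cos n\phi .$$
A measure of total mass zero on $[\gamma_-,\gamma_+]$ is determined by its integrals against them. In particular, $\nu_\beta$ is characterized by
$$\int\Gamma_{2k}\,d\nu_\beta=\theta q^k,\qquad\int\Gamma_{2k-1}\,d\nu_\beta=0\qquad(k\ge1).\tag{2.3}$$

### 2.2 Bounds implied by the existence of a correction

Let $\mu$ be $M$ times the law of $x$, and set
$$P=xx^\dagger,\qquad\Sigma=\int P\,d\mu=\mathbb EW,\qquad D=\Sigma-I,$$
$$\xi=|x|^2-q,\qquad\omega=\sup_{|u|=1}\int|u^\dagger x|^4d\mu .$$
We denote by $\|\cdot\|$ the Euclidean (Hilbert–Schmidt) norm of a matrix or tensor, by $\|\cdot\|_{\rm op}$ the operator norm, and by $\|\cdot\|_1$ the trace norm. Unless stated otherwise, $O(\cdot)$ and $o(\cdot)$ refer to $\|\cdot\|$.

Suppose that (2.1) holds, and let $n_L$ be the number of eigenvalues larger than $L$. Taking $f=1$ gives $\mathbb En_L\to0$. Since $\|W\|_{\rm op}\ge\max_i|x_i|^2$, it follows that $\mu(|x|^2>L)\to0$.

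Replace $x$ by $0$ when $|x|^2>L$. This changes $W$ by a matrix whose rank has mean $o(1)$, and the eigenvalue counting function changes by at most that rank. As $f\mathbf 1_{[0,L]}$ has bounded variation, (2.1) is preserved. **From now on, all quantities refer to this truncated law**, so that $|x|^2\le L$.

We show in appendix A that the two conditions $|x|^2\le L$ and $\mathbb En_L\to0$ imply
$$\omega\to0,\qquad\mathbb E\sum_j\lambda_j^k\mathbf 1_{\{\lambda_j>L\}}\to0\quad\text{for every }k.\tag{2.4}$$
We may therefore drop the indicator in (2.1), and we obtain
$$\Delta_n:=\mathbb E\operatorname{tr}\Gamma_n(W)-N\int\Gamma_n\rho_0\,d\lambda\ \longrightarrow\ \int\Gamma_n\,d\nu .\tag{2.5}$$

The first two of these numbers are explicit. We have $\int\xi\,d\mu=\operatorname{tr}D$ and $\mathbb E\operatorname{tr}W^2=\int|x|^4d\mu+(1-1/M)\operatorname{tr}\Sigma^2$, so that
$$\Delta_1=\operatorname{tr}D,\qquad\Delta_2=\int\xi^2d\mu+\Big(1-\frac1M\Big)\|D\|^2-q-\frac2M\operatorname{tr}D .\tag{2.6}$$
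Both are bounded. Every ensemble with a correction thus satisfies
$$|x|^2\le L,\qquad|\operatorname{tr}D|+\|D\|+\int\xi^2d\mu=O(1),\qquad\omega\to0 .\tag{2.7}$$

## 3 The correction for an arbitrary law of the samples

In this section we assume (2.7). We also assume that either $\Delta_4$ or the quantity $J_2$ defined below is bounded. Our aim is to compute each $\Delta_n$ up to $o(1)$.

### 3.1 Preliminary definitions

Set
$$R=\int\xi P\,d\mu,\qquad Q_r=\int P^{\otimes r}d\mu,\qquad J_r=\|Q_r\|^2=\iint|x^\dagger y|^{2r}d\mu(x)\,d\mu(y).$$
We equip the $N\times N$ matrices with the scalar product $\langle Y,Z\rangle=\operatorname{tr}Y^\dagger Z$. The tensor $Q_2$ defines two operators on this space,
$$\mathcal H(Y)=\int PYP\,d\mu,\qquad\mathcal K(Y)=\int PYP^Td\mu .$$
We write $\operatorname{Tr}$ for the trace of such operators. Since $PYP=\langle P,Y\rangle P$ and $PYP^T=\langle xx^T,Y\rangle xx^T$, both are positive semidefinite, and $\operatorname{Tr}\mathcal H^2=\operatorname{Tr}\mathcal K^2=J_2$. Let $\Pi$ be the orthogonal projection on the multiples of $I$, and put $\mathcal H_0=(1-\Pi)\mathcal H(1-\Pi)$.

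Let $x^{(j)}$ be any tensor product of $j$ factors equal to $x$ or $\bar x$. For $\varphi\in L^2(\mu)$,
$$\Big\|\int\varphi\,x^{(j)}d\mu\Big\|^2\le b_j\int|\varphi|^2d\mu,\tag{3.1}$$
where
$$b_1=\|\Sigma\|_{\rm op},\qquad b_j=\sup_{|x|^2\le L}\int|x^\dagger y|^jd\mu(y)\quad(j\ge2).$$
For $j=1$ this is the Cauchy–Schwarz inequality. For $j\ge2$, expand the square and use $2|\varphi(x)\varphi(y)|\le|\varphi(x)|^2+|\varphi(y)|^2$. We have $b_2\le Lb_1$, $b_4\le L^2\omega$, $b_3^2\le b_2b_4$, and $b_j\le L^{j-4}b_4$ for $j\ge4$. Hence
$$b_1,\,b_2=O(1),\qquad b_j\to0\quad(j\ge3).\tag{3.2}$$

In particular, $\|R\|$ and $\|\mathcal H\|_{\rm op}$ are bounded. For $j\ge1$, the matrix $\int\xi^jP\,d\mu$ has operator norm at most $(\omega\int\xi^{2j}d\mu)^{1/2}\to0$. For $j\ge2$, its trace norm is also bounded. Therefore
$$\|R\|_{\rm op}\to0,\qquad\Big\|\int\xi^jP\,d\mu\Big\|\to0\quad(j\ge2).\tag{3.3}$$
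Finally, $\mathcal H(I)=qI+qD+R$. Dividing by $\sqrt N$ gives $\mathcal H\Pi=q\Pi+o(1)$, and so
$$\mathcal H=q\Pi+\mathcal H_0+o(1).\tag{3.4}$$
The traces of $D$ and $R$ are bounded, so $\Pi D$ and $\Pi R$ are $o(1)$.

### 3.2 Expansion over closed walks

We work with formal power series in a variable $s$. All estimates are meant coefficient by coefficient. Put $g=s/(1+qs)$. The definition of $\Gamma_n$ gives
$$-\log(1+s-g\lambda)=\log(1+qs)+\sum_{n\ge1}\Gamma_n(\lambda)\frac{s^n}n .$$
The Marčenko–Pastur equation states that $\int\rho_0(\lambda)(z-\lambda)^{-1}d\lambda=g$ at $z=(1+s)/g$. By differentiating in $s$, one deduces that
$$\int\log(1+s-g\lambda)\rho_0(\lambda)\,d\lambda=s-q^{-1}\log(1+qs).$$
Consequently, with $V_i=g\,x_ix_i^\dagger-(s/M)I$,
$$\sum_{n\ge1}\Delta_n\frac{s^n}n=-\mathbb E\log\det\Big(I-\sum_iV_i\Big)+Ns-M\log(1+qs).\tag{3.5}$$

Let $T_i=V_i(I-V_i)^{-1}$. Consider the block matrices $\mathbb V=(V_j)_{i,j\le M}$ and $\mathbb T=(\mathbf 1_{i\ne j}T_j)_{i,j\le M}$. They satisfy
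$$\det(1-\mathbb V)=\det\Big(I-\sum_iV_i\Big),\qquad1-\mathbb V=(1-\mathbb T)\operatorname{diag}(I-V_j).$$
Taking logarithms, we get
$$-\log\det\Big(I-\sum_iV_i\Big)=-\sum_i\log\det(I-V_i)+\sum_{k\ge2}\frac1k\sum_{i_1\ne i_2\ne\dots\ne i_k\ne i_1}\operatorname{tr}T_{i_1}\cdots T_{i_k}.\tag{3.6}$$
Only cyclically consecutive indices are required to differ. Since $T_i$ has no constant term, the coefficient of $s^n$ involves only $k\le n$.

With $\alpha=1+s/M$, we have $\det(I-V_i)=\alpha^{N-1}(\alpha-g|x_i|^2)$. Using $1-g|x|^2=(1-s\xi)/(1+qs)$, and $\mathbb E\xi^j\to0$ for $j\ge1$, we find
$$M(N-1)\log\alpha=Ns-s-\tfrac12qs^2+o(1),$$
$$\int\log(\alpha-g|x|^2)\,d\mu=\int\log(1-s\xi)\,d\mu-M\log(1+qs)+s(1+qs)+o(1).$$

In the last sum of (3.6), we group the words $i_1\dots i_k$ according to the partition $\pi$ of $\mathbb Z/k\mathbb Z$ into positions with equal indices. This gives
$$\sum_{n\ge1}\Delta_n\frac{s^n}n=-\frac{qs^2}2-\int\log(1-s\xi)\,d\mu+\sum_{k\ge2}\frac1k\sum_\pi\frac{M(M-1)\cdots(M-|\pi|+1)}{M^{|\pi|}}\operatorname{val}(\pi)+o(1),\tag{3.7}$$
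where no block of $\pi$ contains two consecutive positions.

Here $\operatorname{val}(\pi)$ is the value of a tensor network. Its vertices are the blocks of $\pi$. For each position $l$, an edge joins the block of $l$ to the block of $l+1$. A block of size $r$ has degree $2r$ and carries the tensor
$$A_r=M\,\mathbb E\,T_1^{\otimes r},$$
and one sums over an index in $\{1,\dots,N\}$ on each edge. The network is connected and **has no loops**.

### 3.3 Estimates on the networks

A *flattening* of a tensor is the matrix obtained by splitting its indices into two groups. For a network without loops, we use the following two bounds.

- **(a)** The modulus of its value is at most the product of the norms of its tensors.
- **(b)** Suppose that some, but not all, of the edges at a vertex lead to a given neighbour. Then in (a), the norm of the tensor at this vertex may be replaced by the operator norm of the flattening that separates these edges from the others.

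Indeed, merging two vertices along all the edges between them is a product of two flattenings, and it creates no loop. Both bounds follow by merging repeatedly and using $\|YZ\|\le\|Y\|_{\rm op}\|Z\|\le\|Y\|\,\|Z\|$.

We now estimate the tensors $A_r$. The rank one inversion formula gives
$$T=wP-\frac{s}{\alpha M}I,\qquad w=\frac g{\alpha(\alpha-g|x|^2)}=\frac s{1-s\xi}+O(1/M).$$
By (3.1) and (3.3),
$$A_1=B+o(1),\qquad B=sD+s^2R .\tag{3.8}$$
The coefficients of $w^r-s^r$ are bounded in $L^2(\mu)$. By (3.1) and (3.2), we thus have $\int w^rP^{\otimes r}d\mu=s^rQ_r+o(1)$ for $r\ge2$. Since $\int wP\,d\mu=sI+O(1)$, we obtain
$$A_2=s^2\widetilde Q+o(1),\qquad\widetilde Q=Q_2-\frac1MI\otimes I,\qquad\|\widetilde Q\|\le\sqrt{J_2}+q .\tag{3.9}$$

**Boundedness of $J_2$.** Let $\mathcal F$ be the transposition $Y\mapsto Y^T$. With $\widetilde Q$ at each vertex, the word $12\dots k\,12\dots k$ has the value
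$$\operatorname{Tr}\big[\mathcal F(\mathcal K-1/M)^k\big].\tag{3.10}$$
We have $\mathcal{FK}=\mathcal K$, $\operatorname{Tr}\mathcal F=N$ and $\operatorname{Tr}\mathcal K=\int|x|^4d\mu=Mq^2+O(1)$. For $k=2$, (3.10) therefore equals $J_2-2q^2+o(1)$.

Every other partition that contributes to the coefficient of $s^4$ consists of singletons and at most one pair. By (a), (3.8) and (3.9),
$$\Delta_4=(1-1/M)J_2+O\big(1+\sqrt{J_2}\big).$$
Thus $J_2$ is bounded under either of our assumptions, and so is $J_r\le L^{2r-4}J_2$.

**Higher tensors.** For $r\ge3$, expand $A_r$ and consider a term with $j\ge1$ identity factors. Its norm is $O(M^{-j/2})$ times that of $\int w^{r-j}P^{\otimes(r-j)}d\mu$. The latter is $O(1)$ if $r-j\ge2$, $O(\sqrt M)$ if $r-j=1$, and $O(M)$ if $j=r$. All these terms tend to zero, so
$$A_r=s^rQ_r+o(1)\qquad(r\ge3).\tag{3.11}$$

All the tensors are now known to be bounded. By (a), we may drop the errors in (3.8), (3.9) and (3.11), and replace the prefactors depending on $|\pi|$ in (3.7) by $1$.

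**Negligible networks.** By (3.1), a flattening of $Q_r$ into $j$ and $2r-j$ indices, with $0<j<2r$, has operator norm at most $\sqrt{b_jb_{2r-j}}$. By (3.2), this tends to zero whenever one of the two groups has at least three indices. The flattenings of $I\otimes I/M$ into one and three indices have operator norm $\sqrt N/M$, so those of $\widetilde Q$ also tend to zero.

Consider a network with at least three vertices. A vertex of maximal degree cannot send all its edges to one neighbour, because the two would then form a connected component. By (b), the network is therefore negligible if its maximal degree is at least six. It is also negligible if a vertex of degree four is joined to a neighbour by one or three edges.

In the remaining networks, all degrees are two or four, and every vertex of degree four is joined to two neighbours by double edges. Such a network is a simple cycle, a doubled path or a doubled cycle.

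### 3.4 The remaining contributions

Including the networks with two vertices, there are five contributions to the sum over $\pi$ in (3.7). We evaluate them in turn, up to $o(1)$.

1. **Simple cycles** with $k\ge3$ vertices. These give $\frac1k\operatorname{tr}B^k$. Any term containing $R$ is negligible: $\|R\|_{\rm op}\to0$, and the product of the other $k-1\ge2$ factors has bounded trace norm. The contribution is
$$\frac{s^k}k\operatorname{tr}D^k .$$

2. **Doubled paths** with $j\ge0$ inner vertices. The walk goes from one end to the other and back, and has length $2j+2$. The partition is fixed by the two antipodal turning times, which leaves $j+1$ choices. Each inner vertex acts on matrices as $s^2(\mathcal H-1/M)$. By (3.4) and $\Pi B=o(1)$, the contribution is
$$\frac{s^{2j}}2\operatorname{tr}\big[B\,\mathcal H_0^j(B)\big],$$
where $\mathcal H_0^0$ is the identity.

3. **Two vertices of degree $2r\ge4$.** The word is $1212\dots12$. By (3.10), the contribution for $r=2$ is $\frac14s^4(J_2-2q^2)$. For $r\ge3$ it is
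$$\frac{s^{2r}}{2r}J_r .$$

4. **Doubled cycles with nonzero winding**, with $k\ge3$ vertices. A closed walk has the same net number of crossings on every link of a cycle. Here this number is $0$ or $\pm2$. If it is $\pm2$, the word is $12\dots k\,12\dots k$, which is a single partition. Expanding (3.10) gives the contribution
$$\frac{s^{2k}}{2k}\operatorname{Tr}\mathcal K^k .$$

5. **Doubled cycles with zero winding**, with $k\ge3$ vertices. Each link is crossed once in each direction. The lift of the walk to $\mathbb Z$ is closed, so it crosses an interval of length $k$ once in each direction. Up to rotation, the word is $1\,2\dots k\,1\,k\dots2$. The partition is again fixed by the two antipodal turning times, which leaves $k$ choices. Contracting the vertices $k,\dots,2$ and then the vertex $1$ gives the value
$$s^{2k}\operatorname{Tr}\big[(\mathcal H-q\Pi)(\mathcal H-1/M)^{k-1}\big].$$
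The identity operator on matrices has norm $N$, and $k-1\ge2$, so $(\mathcal H-1/M)^{k-1}=\mathcal H^{k-1}+o(1)$. By (3.4), the contribution is
$$\frac{s^{2k}}2\operatorname{Tr}\mathcal H_0^k .$$

Collecting the powers of $s$, we have proved the following formula.

**Theorem 1.** *Assume (2.7), and that $J_2$ or $\Delta_4$ is bounded. These conditions hold, after truncation, for every ensemble that has a correction. Then $J_2$ is bounded, $\Delta_1$ and $\Delta_2$ are given by (2.6), and for each fixed $k$, up to $o(1)$,*
$$\boxed{\begin{aligned}\Delta_{2k+1}&=\int\xi^{2k+1}d\mu+\operatorname{tr}D^{2k+1}+(2k+1)\langle D,\mathcal H_0^{k-1}R\rangle&&(k\ge1),\\ \Delta_{2k}&=\int\xi^{2k}d\mu+\operatorname{tr}D^{2k}+k\langle D,\mathcal H_0^{k-1}D\rangle+k\langle R,\mathcal H_0^{k-2}R\rangle+J_k+Z_k&&(k\ge2),\end{aligned}}\tag{3.12}$$
*where $Z_2=-2q^2$ and $Z_k=\operatorname{Tr}\mathcal K^k+k\operatorname{Tr}\mathcal H_0^k$ for $k\ge3$.*

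For $k\ge3$, every term of $\Delta_{2k}$ is nonnegative. This absence of cancellations is the basis of the next section.

## 4 Quantization of the mass at the lower edge

In this section the ensemble has a correction $\nu$, which need not be of the form $\nu_\beta$. Set $m_n=\int\Gamma_nd\nu=\lim\Delta_n$. Since $\nu$ is a finite measure on $[\gamma_-,\gamma_+]$, we have $|m_n|\le Cq^{n/2}$.

### 4.1 Arbitrary samples

Consider the following four positive measures on $\mathbb R$:

- the image of $\xi^2d\mu$ under $\xi$;
- $\sum_jd_j^2\delta_{d_j}$, where the $d_j$ are the eigenvalues of $D$;
- the image of $|x^\dagger y|^4d\mu(x)d\mu(y)$ under $|x^\dagger y|^2$;
- $\sum_j\kappa_j^2\delta_{\kappa_j}$, where the $\kappa_j$ are the eigenvalues of $\mathcal K$.

Their masses and supports are bounded. Along a subsequence, they converge weakly to measures $\sigma_\xi$, $\sigma_D$, $\sigma_J$ and $\sigma_K$, and $\|\mathcal H_0\|_{\rm op}$ converges to some $\eta$.

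By positivity in (3.12), $k\eta^k\le m_{2k}\le Cq^k$ for all $k\ge3$. The factor $k$ forces a spectral gap:
$$\eta<q .\tag{4.1}$$
After the limit $M\to\infty$, the terms of (3.12) that contain $\mathcal H_0$ are $O(k\eta^{k-2})$. Therefore, as $k\to\infty$,
$$m_{2k}=\int t^{2k-2}d(\sigma_\xi+\sigma_D)+\int t^{k-2}d(\sigma_J+\sigma_K)+o(q^k),$$
$$m_{2k+1}=\int t^{2k-1}d(\sigma_\xi+\sigma_D)+o(q^k).$$
The bound on $m_{2k}$ shows that $\sigma_\xi+\sigma_D$ is supported in $[-\sqrt q,\sqrt q]$, and $\sigma_J+\sigma_K$ in $[0,q]$. Put
$$p_\pm=q^{-1}(\sigma_\xi+\sigma_D)(\{\pm\sqrt q\}),\qquad p_0=q^{-2}(\sigma_J+\sigma_K)(\{q\}).$$
By dominated convergence, $m_nq^{-n/2}$ tends to $p_++p_-+p_0$ along even $n$, and to $p_+-p_-$ along odd $n$.

On the other hand, $(-1)^nm_nq^{-n/2}=2\int\cos n(\pi-\phi)\,d\nu$. The Cesàro means of this sequence tend to $2\nu(\{\gamma_-\})$. Comparing the two limits gives $4\nu(\{\gamma_-\})=2p_-+p_0$, that is,
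$$4\nu(\{\gamma_-\})=2n_D+n_K+\frac2q\,\sigma_\xi(\{-\sqrt q\})+\frac1{q^2}\,\sigma_J(\{q\}),\tag{4.2}$$
where $n_D=\sigma_D(\{-\sqrt q\})/q$ and $n_K=\sigma_K(\{q\})/q^2$.

The numbers $n_D$ and $n_K$ are nonnegative integers. Indeed, away from $0$, the measures $t^{-2}\sigma_D$ and $t^{-2}\sigma_K$ are limits of counting measures. Thus $n_D$ counts the eigenvalues of $D$ that tend to $-\sqrt q$, and $n_K$ counts those of $\mathcal K$ that tend to $q$. For real samples $\mathcal K=\mathcal H$, so (3.4) and (4.1) give $n_K=1$.

For $q<1$, the last two terms of (4.2) vanish:

1. We have $\xi\ge-q>-\sqrt q$, so $\sigma_\xi(\{-\sqrt q\})=0$.

2. If $|x^\dagger y|>q+\epsilon$, then $\xi(x)>\epsilon$ or $\xi(y)>\epsilon$. Hence
$$\iint\mathbf 1_{\{|x^\dagger y|>q+\epsilon\}}|x^\dagger y|^4d\mu\,d\mu\le2b_4\,\mu(\xi>\epsilon)\le\frac{2b_4}{\epsilon^2}\int\xi^2d\mu\to0 .$$
So $\sigma_J$ is supported in $[0,q^2]$, which does not contain $q$.

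### 4.2 Asymptotically isotropic samples

Suppose now that $\|D\|\to0$. We show that $n_K\le1$. The idea is that an eigenvector of $\mathcal K$ with eigenvalue near $q$ must be close to a multiple of a unitary matrix, and that such matrices cannot fill a complex plane.

If $n_K\ge2$, there are orthonormal eigenvectors $S_1,S_2$ of $\mathcal K$ whose eigenvalues tend to $q$. Let $S$ be a unit vector in their span. The matrix $G=\int P^2d\mu=qI+qD+R$ satisfies $\|G-qI\|_{\rm op}\to0$. Therefore
$$\int\|PS-SP^T\|^2d\mu=\operatorname{tr}S^\dagger GS+\operatorname{tr}SG^TS^\dagger-2\langle S,\mathcal KS\rangle\to0 .\tag{4.3}$$

For a Hermitian matrix $X$ and any matrix $Z$, one has $\|[Z,|X|]\|\le\|[Z,X]\|$, as is seen entry by entry in an eigenbasis of $X$ (compare [13]). Apply this to
$$X=\begin{pmatrix}0&S\\S^\dagger&0\end{pmatrix},\qquad Z=\begin{pmatrix}P&0\\0&P^T\end{pmatrix}.$$
With $Y=(SS^\dagger)^{1/2}$, it gives $\|PY-YP\|^2\le2\|PS-SP^T\|^2$. By (4.3),
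$$2\operatorname{tr}GY^2-2\langle Y,\mathcal HY\rangle=\int\|PY-YP\|^2d\mu\to0 .$$
Since $\|Y\|=1$, this means that $\langle Y,\mathcal HY\rangle\to q$. By (3.4), the gap (4.1) and the positivity of $Y$, we conclude that $Y=I/\sqrt N+o(1)$.

The polar decomposition now gives $S=U/\sqrt N+o(1)$ with $U$ unitary. In particular, $\|SS^\dagger-I/N\|_1\to0$. We apply this to the four unit vectors $S^{(j)}=(S_1+\mathrm i^jS_2)/\sqrt2$. The polarization identity
$$2S_1S_2^\dagger=\sum_{j=0}^3\mathrm i^jS^{(j)}S^{(j)\dagger}$$
then yields $\|S_1S_2^\dagger\|_1\to0$. But $S_1S_2^\dagger$ differs by $o(1)$ in trace norm from $U_1U_2^\dagger/N$, whose trace norm is $1$. This is a contradiction, so $n_K\le1$.

Since $\|D\|\to0$ also implies $n_D=0$, we have proved the following statement.

**Theorem 2.** *Suppose that an ensemble of i.i.d. samples has a correction $\nu$ in the sense of (2.1). Then $\nu(\{\gamma_-\})\ge0$, and $\nu(\{\gamma_-\})\ge\frac14$ for real samples. If $q<1$, then*
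$$\boxed{4\,\nu(\{\gamma_-\})=2n_D+n_K\in\{0,1,2,\dots\}.}\tag{4.4}$$
*This integer is odd for real samples. It is $0$ or $1$ if the truncated law satisfies $\|D\|\to0$.*

## 5 Attainable values of the Dyson index

### 5.1 Two constructions

Let $\tau=0$ in the complex case and $\tau=1$ in the real case. We start from $x=\sqrt q\,v$, with $v$ uniform on the unit sphere of $\mathbb C^N$ or $\mathbb R^N$. Its fourth moments are
$$\int x_a\bar x_bx_c\bar x_d\,d\mu=\frac q{N+1+\tau}\big(\delta_{ab}\delta_{cd}+\delta_{ad}\delta_{bc}+\tau\delta_{ac}\delta_{bd}\big),\tag{5.1}$$
and $\mathbb E|u^\dagger v|^{2k}=O(N^{-k})$ for unit vectors $u$. It follows that $\omega\to0$ and
$$\|\mathcal H_0\|_{\rm op}\to0,\qquad\|\mathcal K-\tau q\Pi\|_{\rm op}\to0,\tag{5.2}$$
$$J_2\to(2+\tau)q^2,\qquad J_k\to0\quad(k\ge3).\tag{5.3}$$
Whenever $J_2$ is bounded, (5.2) implies $Z_k\to\tau q^k$ for $k\ge3$.

We also note that $\|\sum_{i\le M}v_iv_i^\dagger\|_{\rm op}$ is bounded by a constant, except with exponentially small probability. This follows by writing the $v_i$ as normalized Gaussian vectors and using the usual tail bounds for their lengths and for the norm of a Gaussian matrix.

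We modify this ensemble in two ways. In both, the signs $\pm$ are equiprobable and independent of $v$.

**1. Critical spikes, for $q<1$.** Fix an integer $\ell\ge0$. Let $D$ be diagonal, with $\ell$ entries $\sqrt q$, $\ell$ entries $-\sqrt q$, and all other entries zero. Take
$$x=\sqrt\zeta\,(I+D)^{1/2}v,\qquad\zeta=q\pm\sqrt{(1+\tau)q/M}.$$
This is a bounded version of the spiked model of [7], and $\mathbb EW=I+D$.

We have $\xi=(\zeta-q)+\zeta\,v^\dagger Dv$. The second term is bounded and tends to zero in $L^2(\mu)$. Therefore $\int\xi^2d\mu\to(1+\tau)q$, and $\int\xi^nd\mu\to0$ for $n\ge3$. By (3.1),
$$R=(1+\tau)q\,(I+D)/N+o(1)=o(1).$$
In (5.1), each Kronecker symbol is replaced by an entry of $I+D$, and the whole is multiplied by $1+O(1/M)$. This changes $Q_2$ by $O(M^{-1/2})$. The bound $\mathbb E|u^\dagger x|^{2k}=O(N^{-k})$ also persists. Hence (2.7), (5.2) and (5.3) hold, and Theorem 1 gives
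$$\Delta_{2k}\to(2\ell+\tau)q^k,\qquad\Delta_{2k-1}\to0\qquad(k\ge1).$$
For $L$ large enough, $|x|^2\le L$ and $\mathbb En_L\to0$. By (2.3) and (2.4), this ensemble has the correction $\nu_\beta$ with
$$\theta=2\ell+\tau .\tag{5.4}$$
It is isotropic when $\ell=0$.

**2. Rare coincidences, for $q=1$.** This construction is a static analogue of the switching in [1], with a fixed basis in place of the eigenbasis. Fix a real number $a\ge0$ and put $p=\sqrt{a/M}$. With probability $1-p$, let $v$ be uniform on the sphere. With probability $p$, let it be uniform among the $N$ coordinate vectors. Take
$$x=\sqrt\zeta\,v,\qquad\zeta=1\pm\sqrt{(1+\tau+a)/M}.$$
Then $D=0$, $\int\xi^2d\mu=1+\tau+a$, and $\int\xi^nd\mu\to0$ for $n\ge3$. Moreover, $R=(1+\tau+a)I/N=o(1)$ and $\omega=O(p+1/M)$.

The coordinate vectors add to $\mathcal H$ and $\mathcal K$ a multiple $O(p)$ of the projection on diagonal matrices, so (5.2) still holds. They do affect the $J_k$. If at least one of two directions is spherical, their overlap has the same law as before. If both are coordinate vectors, they coincide with probability $1/N$ and are orthogonal otherwise. Since $M^2p^2/N=a$, we obtain
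$$J_2\to2+\tau+a,\qquad J_k\to a\quad(k\ge3).$$
Theorem 1 now gives $\Delta_{2k}\to\tau+a$ and $\Delta_{2k-1}\to0$ for all $k\ge1$.

The mean number of coordinate vectors drawn three times or more is at most $Np^3\to0$. Each of them accounts for a rank one part of $W$. The rest of $W$ has bounded norm, except with exponentially small probability. Thus $\mathbb En_L\to0$ for $L$ large enough. By (2.3) and (2.4), this isotropic ensemble has the correction $\nu_\beta$ with
$$\theta=\tau+a .\tag{5.5}$$

### 5.2 Classification and lower bound

Suppose conversely that an ensemble has the correction $\nu_\beta$. By (2.2), $4\nu_\beta(\{\gamma_-\})=\theta$. Theorem 2 then allows only the values (5.4) when $q<1$, and only the values (5.5) when $q=1$, with $\tau=1$ for real samples.

For $q<1$, it allows only $\theta=0,1$ as soon as $\|D\|\to0$. This is the case in each of the following two situations.

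1. *The samples are isotropic.* If $\mathbb EW=I$ before truncation, then $D\le0$ after it. Hence $\|D\|\le|\operatorname{tr}D|=|\Delta_1|\to0$.

2. *The trace has the $\beta$-Wishart fluctuations.* The $\beta$-Wishart trace is $\chi^2_{\beta MN}/(\beta M)$, so by this we mean that $\operatorname{tr}W-N$ converges in law to a centred Gaussian of variance $2q/\beta$. Truncation does not affect this convergence. By (2.7), $\operatorname{tr}W-N=\sum_i\xi(x_i)$ has a bounded fourth moment, so its variance converges too. This gives $\int\xi^2d\mu\to2q/\beta=(1+\theta)q$. Since $\Delta_2\to\theta q$, formula (2.6) gives $\|D\|\to0$.

These restrictions hold along any sequence of values of $M$, which makes them uniform. Let
$$F_W(t)=\frac1N\,\mathbb E\,\#\{j:\lambda_j\le t\},$$
and let $F_\beta$ be the same function for the $\beta$-Wishart ensemble with the same $M$ and $N$. Suppose that $M\sup_t|F_W-F_\beta|\to0$ along some sequence of sizes and laws. Integrating by parts against $f\mathbf 1_{[0,8]}$ shows that this sequence has the correction $\nu_\beta$. We have thus reached our main result.

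**Theorem 3.** *Fix $q=N/M\in(0,1]$ and $\beta>0$, and consider one of the classes of i.i.d. samples in the table of section 1.*

*(i) Some ensemble in this class has the correction $\nu_\beta$, in the sense of (2.1), if and only if $\beta$ belongs to the corresponding set in the table.*

*(ii) If $\beta$ is not in this set, there is an $\varepsilon=\varepsilon(\beta,q)>0$ such that, for all large $M$,*
$$\boxed{\inf_{\text{laws in the class}}\ \sup_t\big|F_W(t)-F_\beta(t)\big|\ \ge\ \frac\varepsilon M .}$$

*(iii) Let $q<1$. If an ensemble has the correction $\nu_\beta$ and its trace has the $\beta$-Wishart fluctuations, then $\beta\in\{1,2\}$. In particular, for any other $\beta$ and all large $M$, no law on $\mathbb C^N$ gives the matrix (1.1) the joint eigenvalue distribution of the $\beta$-Wishart ensemble.*

## 6 Conclusions

The construction of [1] shows that invariance does not quantize the Dyson index. We have shown that for $q<1$ independent and identically distributed sampling does, already at the level of the $1/M$ correction to the mean density. Up to a factor $1/4$, the mass at the lower edge counts eigenvalues of the population covariance and of the operator $\mathcal K$ at a critical value. This is reminiscent of the threshold resonances in Levinson's theorem.

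Formula (4.2) also explains why square matrices are exceptional. A continuous contribution to this mass requires rare samples of squared length $q-\sqrt q$, or rare pairs with overlap $\sqrt q$. For $q<1$, the first number is negative and the second exceeds the typical squared length $q$. At $q=1$, both become possible.

The examples of section 5.1 are only claimed to reproduce the expansion (2.1). For $a>0$, the second one is singular with probability bounded away from zero, so it is not a $\beta$-Wishart matrix. It would be interesting to know whether the fluctuations, or the $1/M^2$ term considered in [1], restore the quantization at $q=1$. We have not treated quaternionic samples, for which $\beta=4$ also occurs.

## Appendix A. Derivation of (2.4)

We assume only that $|x|^2\le L$ and $\mathbb En_L\to0$. In particular, $\mathbb P(\|W\|_{\rm op}>L)\to0$.

**The bound on $\omega$.** For a unit vector $u$, the variable $X=u^\dagger Wu$ is a sum of $M$ i.i.d. variables with values in $[0,L]$. Its mean is $m=u^\dagger\Sigma u$, and its variance is at most $Lm$. If $m\ge4L$, Chebyshev's inequality gives $\mathbb P(X\le L)\le4/9$. Hence $\|\Sigma\|_{\rm op}\le4L$ for large $M$. It follows that $\int|u^\dagger x|^{2j}d\mu\le4L^j$ for all $j\ge1$, so every moment of $X$ is bounded.

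Now choose $u$ attaining the supremum $\omega$. Any subsequential limit in law of $X$ is supported in $[0,L]$. It is infinitely divisible, being a limit of sums of $M\to\infty$ i.i.d. variables. An infinitely divisible law with bounded support is a point mass [14]. Hence $\operatorname{Var}X=\omega-m^2/M\to0$, and $\omega\to0$.

**The tail moments.** Let $t_0=\mathbb En_L$ and $t_j=\mathbb E\operatorname{tr}(W-L)_+^j$ for $j\ge1$. These are finite because $\|W\|_{\rm op}\le ML$. Fix $k\ge1$, and put
$$F=(W-L)_+^k,\qquad W_i=W-x_ix_i^\dagger,\qquad F_i=(W_i-L)_+^k .$$
For large $M$, the matrix $F$ vanishes with probability at least $1/2$. By Cauchy–Schwarz, $\|\mathbb EF\|^2\le\frac12\mathbb E\|F\|^2$.

The Efron–Stein inequality [15, Theorem 3.1] states that $\operatorname{Var}Z\le\sum_i\mathbb E|Z-Z_i|^2$ when $Z$ is a function of independent variables and $Z_i$ does not depend on the $i$-th one. Applied to each entry of $F$, it gives
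$$t_{2k}=\mathbb E\|F\|^2\le2\sum_i\mathbb E\|F-F_i\|^2 .\tag{A.1}$$

Let $\psi(\lambda)=k(\lambda-L)^{k-1}\mathbf 1_{\{\lambda>L\}}$, which is nondecreasing. The divided difference of $(\lambda-L)_+^k$ between $\lambda$ and $\lambda'$ is at most $\max(\psi(\lambda),\psi(\lambda'))$. If $u$ and $u'$ are eigenvectors of $W$ and $W_i$ with eigenvalues $\lambda$ and $\lambda'$, then $(\lambda-\lambda')u^\dagger u'=(u^\dagger x_i)(x_i^\dagger u')$. Summing over the two eigenbases, we get
$$\|F-F_i\|^2\le|x_i|^2\big(x_i^\dagger\psi(W)^2x_i+x_i^\dagger\psi(W_i)^2x_i\big).$$
The vector $x_i$ is independent of $W_i$, and $\operatorname{tr}\psi(W_i)^2\le\operatorname{tr}\psi(W)^2$. Thus (A.1) becomes
$$t_{2k}\le2L\,\mathbb E\operatorname{tr}\big[(W+4L)\psi(W)^2\big]=2Lk^2\,(t_{2k-1}+5L\,t_{2k-2}).$$
Since $t_{2k-1}^2\le t_{2k}t_{2k-2}$, it follows that $t_{2k}\le C_{k,L}\,t_{2k-2}$. As $t_0\to0$, all the $t_j$ tend to zero. This proves (2.4).
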